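# The best possible accuracy of perturbation expansions for the integration of streaming and elastic traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider data transfers sharing a link with streaming traffic. The link is modelled by an $M/M/1$ processor sharing queue with arrival rate $\lambda$ and service rate $\mu+\varepsilon p(X(t))$, where $(X(t))$ is a stationary environment. Antunes, Fricker, Guillemin and Robert expressed the mean bit rate as the ratio of the mean busy period to the mean area under the occupation process, and expanded both to the second order in $\varepsilon$. We determine how accurate this approach can become at high orders. Assume that $p$ ranges in a given compact interval containing $0$ and that all the corresponding service rates exceed $\lambda$. The smallest worst-case error with which any procedure can recover the mean bit rate from the two expansions of order $n$ is then $\psi(\varepsilon)^{n+o(n)}$, where $\psi$ maps an explicit domain conformally onto the unit disc. The lower bound holds for irreducible finite Markov environments. At a fixed elastic load, when $p\le0$ and streaming traffic can divide the spare capacity by a large factor $\kappa$, each further digit asymptotically costs of the order of $\kappa^2$ terms. This cost is of order $\kappa$ for reversible finite Markov environments, and at most of order $\sqrt\kappa$ for frozen ones.

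## 1. Introduction

On a link carrying both streaming flows and TCP transfers, the transfers divide among themselves whatever bandwidth the streaming flows leave. At the flow level, they form a processor sharing queue whose capacity fluctuates at random. Even with exponential file sizes, no simple formula gives the performance of this queue, and dimensioning has to rely on bounds or expansions.

Bounds based on very fast and very slow fluctuations are due to Delcoigne *et al.* [7]. Antunes *et al.* [2, 3] took the amplitude $\varepsilon$ of the fluctuations as a small parameter. They expanded the mean busy period, the mean area under the occupation process and the mean bit rate to the second order, and asked in [2] for tools which apply when the streaming load is not small. Expansions to all orders were studied by Altman *et al.* [1] for perturbed denumerable Markov chains, and by Fricker *et al.* [9] for an Ornstein–Uhlenbeck environment.

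A natural way to handle a larger $\varepsilon$ is to compute more terms and resum them. Re-expansion in a conformal variable goes back at least to Ciulli and Fischer [5], and such changes of variable are used in the power series algorithm for queues (see Blanc [4]). The result closest to ours is due to Costin and Dunne [6, Theorem 8]: this re-expansion is optimal in the class of *all* bounded holomorphic functions on a given domain. Their lower bound adds to the unknown function a multiple of a power of the conformal map. Nothing guarantees that the modified function comes from a queue, so the argument does not apply to our problem. Indeed, the special structure of frozen environments allows a much faster resummation, as we shall see.

In this paper, we find the exact exponential rate at which the expansions determine the mean bit rate, under the assumption that the link is never overloaded. The main point is the lower bound. There are two ergodic Markov environments whose expansions coincide up to order $n$, but whose mean bit rates differ by as much as conformal re-expansion permits, up to a factor $e^{o(n)}$. Hence neither Padé approximants nor any other treatment of the coefficients has a better worst-case rate.

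The proof uses only the term which is quadratic in the fluctuations, for oscillating environments with all possible mean levels and frequencies. Its starting point is the duality argument of optimal recovery known as Smolyak's lemma (see [10]).

The model and the main theorem are presented in Section 2. Section 3 makes the rate explicit for several types of perturbation, and Section 4 concludes. The longer proofs are in the Appendix.

## 2. Model description

Fix $0<\lambda<\mu$, and set $\rho=\lambda/\mu$ and $\delta=\mu-\lambda$. An *environment* consists of a measurable stationary process $(X(t))$ and a measurable real function $p$ on its state space. Given the environment, the number $L(t)$ of transfers increases at rate $\lambda$ and, when positive, decreases at rate $\mu+\varepsilon p(X(t))$. A *finite Markov environment* is one in which $(X(t))$ is a stationary Markov chain with finitely many states.

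Let $J$ be a fixed compact interval of positive length containing $0$. We assume throughout that

- $(H_1)$ the function $p$ takes its values in $J$;
- $(H_2)$ $\varepsilon>0$ and $\mu+\varepsilon\min J>\lambda$.

As in [2], a busy period starts at time $0$ with one customer and with the environment in equilibrium. Let $B(\varepsilon)$ be its mean duration and $A(\varepsilon)$ the mean of the integral of $L(t)$ over it. The mean bit rate of [2] is
$$d(\varepsilon)=B(\varepsilon)/A(\varepsilon).$$

We write $f_k$ for the $k$th Taylor coefficient of a function $f$ at $0$. Two environments *agree to order $n$* if they have the same $A_k$ and the same $B_k$ for all $k\le n$. Their expansions of $d$ then also coincide up to order $n$. Define
$$\Delta_n=\sup\big\{|d^{(1)}(\varepsilon)-d^{(2)}(\varepsilon)|:\ \text{environments 1 and 2 agree to order } n\big\}.$$
Any procedure which uses only $\lambda,\mu,J,\varepsilon$ and these coefficients has worst-case error at least $\Delta_n/2$.

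We need the following set of complex service rates, bounded by two arcs of parabolas:
$$\Omega=\{(\sqrt\lambda+\sigma)^2:\ \operatorname{Re}\sigma>|\operatorname{Im}\sigma|\}=\{u+iv:\ u>\lambda,\ 2\lambda|v|<u^2-\lambda^2\}.$$
The corresponding set of complex amplitudes is
$$\mathcal D=\{\zeta\in\mathbb C:\ \mu+\tau\zeta\in\Omega\ \text{ for all }\tau\in J\}.$$
It is a proper open subset of $\mathbb C$, star-shaped about $0$ and symmetric about the real axis, and it contains $\varepsilon$. Let $\psi$ be the conformal map of $\mathcal D$ onto the unit disc with $\psi(0)=0$ and $\psi'(0)>0$. Then $0<\psi(\varepsilon)<1$.

A function $f$ holomorphic near $0$ can be written there as $\sum_k\hat f_k\psi^k$. We set
$$S_nf=\sum_{k\le n}\hat f_k\,\psi(\varepsilon)^k,$$
which is a real linear combination of $f_0,\dots,f_n$.

**Theorem 1.** *Assume $(H_1)$ and $(H_2)$.*

*(a) For every environment, $A$ and $B$ extend holomorphically to $\mathcal D$. Uniformly over all environments,*
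$$|d(\varepsilon)-S_nB/S_nA|\le\psi(\varepsilon)^{n+o(n)}.$$

*(b) There is a sequence $r_n=\psi(\varepsilon)^{n+o(n)}$ with the following property. For every $w\in\mathbb R^2$ with $|w|<r_n$, there are two irreducible finite Markov environments which agree to order $n$ and whose vectors $(A(\varepsilon),B(\varepsilon))$ differ by exactly $w$.*

*Consequently*
$$\lim_{n\to\infty}\Delta_n^{1/n}=\psi(\varepsilon),$$
*and the limit is the same if only irreducible finite Markov environments are allowed.*

The environments in (b) depend on $n$, $\varepsilon$ and $w$, and no bound on their number of states is claimed.

## 3. Applications

Put $\vartheta(x)=(x-1)/(x+1)$ for $x>1$. If an error behaves as $\vartheta(x)^{n+o(n)}$, each further decimal digit asymptotically costs $\log10/\log(1/\vartheta(x))$ terms. This number lies between $1.15(x-1)$ and $1.16x$.

### 3.1 Non-positive Perturbation Functions

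Take $J=[-1,0]$, so that streaming flows use at most $\varepsilon<\delta$ units of capacity. Set
$$\kappa=\frac{\mu-\lambda}{\mu-\varepsilon-\lambda},\qquad \kappa_0=\frac{\sqrt\mu-\sqrt\lambda}{\sqrt{\mu-\varepsilon}-\sqrt\lambda}.$$
Thus $\kappa$ is the ratio of the largest spare capacity to the smallest, and $\sqrt\rho\,\kappa\le\kappa_0\le\kappa$.

**Proposition 2.** *For $J=[-1,0]$, we have $\vartheta(\kappa_0^2)\le\psi(\varepsilon)\le\vartheta(\kappa^2)$.*

*Proof.* The sector $\Omega_0=\{u+iv:|v|<u-\lambda\}$ is convex, contains $\mu$ and lies in $\Omega$. Hence $\mu-\Omega_0\subset\mathcal D\subset\mu-\Omega$. The functions $\omega(m)=(m-\lambda)^2$ and $\omega(m)=(\sqrt m-\sqrt\lambda)^2$ map $\Omega_0$ and $\Omega$, respectively, conformally onto the right half-plane. The corresponding maps of $\mu-\Omega_0$ and $\mu-\Omega$ onto the unit disc are
$$\zeta\mapsto\frac{\omega(\mu)-\omega(\mu-\zeta)}{\omega(\mu)+\omega(\mu-\zeta)}.\tag{1}$$
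Schwarz's lemma gives the result. ∎

The two bounds merge as $\rho\to1$ with $\kappa$ fixed. The elementary variable (1) with $\omega(m)=(m-\lambda)^2$ is therefore optimal in the heavy traffic limit. For $\mu=1$, $\lambda=0.8$ and $\varepsilon=0.18$, the best procedure asymptotically needs between 103 and 116 terms per digit.

### 3.2 Non-negative and Signed Perturbation Functions

For $J=[0,1]$, every $\varepsilon>0$ satisfies $(H_2)$. Proposition 2 holds, with the same proof, for $\kappa=(\delta+\varepsilon)/\delta$ and $\kappa_0=(\sqrt{\mu+\varepsilon}-\sqrt\lambda)/(\sqrt\mu-\sqrt\lambda)$. When both signs are allowed, the domain is bounded.

**Proposition 3.** *Let $J=[-1,1]$. As $\rho\to1$ with $\varepsilon/\delta\in(0,1)$ fixed, $\psi(\varepsilon)$ tends to the solution $x$ of*
$$\int_0^x\frac{dt}{\sqrt{1-t^4}}=\frac\varepsilon\delta\int_0^1\frac{dt}{\sqrt{1-t^4}}.$$

*Proof.* Here $\mathcal D=\{u+iv:\ |u|<\delta,\ 2\lambda|v|<(\mu-|u|)^2-\lambda^2\}$. This set contains the square $|u|+|v|<\delta$ and is contained in its dilation by $(1+\rho)/(2\rho)$. Apply Schwarz's lemma and the Schwarz–Christoffel formula. ∎

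The integrand is increasing, so $x>\varepsilon/\delta$. In heavy traffic, no procedure can thus guarantee the error $O((\varepsilon/\delta)^n)$ suggested by the geometric series of a constant perturbation.

### 3.3 Fast, Slow and Reversible Environments

We return to $J=[-1,0]$. The two limit regimes of [2, 7] are much easier than the general case. In the fast limit the service rate is constant, and $B_1$ determines it. In the slow limit the environment is frozen, so that
$$B(\zeta)=\mathbb E\,\frac1{\delta+\zeta p(X(0))},\qquad A(\zeta)=\mathbb E\,\frac{\mu+\zeta p(X(0))}{(\delta+\zeta p(X(0)))^2}.$$
These functions are holomorphic on $\mathbb C\setminus[\delta,\infty)$, with local bounds that do not depend on the environment. Re-expansion in the variable (1) with $\omega(m)=\sqrt{m-\lambda}$ therefore has error at most $\vartheta(\sqrt\kappa)^{n+o(n)}$.

Reversible environments, which include birth and death models for the number of streaming flows, are intermediate. Let $\Delta_n^{\rm rev}$ be defined as $\Delta_n$, using only irreducible reversible finite Markov environments.

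**Proposition 4.** *For $J=[-1,0]$,*
$$\vartheta(\kappa_0)^{n+o(n)}\le\Delta_n^{\rm rev}\le\vartheta(\kappa)^{n+o(n)}.$$

The proof is in Section A.4. In the numerical example above, a digit costs about 11 terms for reversible environments and fewer than 4 for frozen ones.

## 4. Conclusion

As long as the link is never overloaded, the expansions of [2, 3], continued to all orders, determine the mean bit rate, and the best worst-case rate of convergence is $\psi(\varepsilon)$. When streaming traffic can take nearly all the spare capacity, the number of terms per digit grows as $\kappa^2$, whatever is done with these terms. Further knowledge of the environment can lower this cost, as reversibility shows.

We have not determined the subexponential factor in Theorem 1, nor the exact rate for reversible environments at a fixed load. The lower bound also does not cover procedures that use the full correlation functions of the environment.

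## Appendix: Proofs of Theorem 1 and Proposition 4

The letter $C$ denotes constants which may change from line to line and never depend on $n$. We use two classical inequalities (see [8, Chapter 4]) for a complex polynomial $P$ of degree at most $N$ with $|P|\le M$ on a compact interval $I$.

- *Markov:* $|P'|\le2N^2M/|I|$ on $I$.
- *Bernstein:* for $\theta>1$, $|P|\le M\theta^N$ inside the ellipse whose foci are the endpoints of $I$ and whose semi-axes have sum $\theta|I|/2$.

### A.1 Analytic continuation

For a bounded measurable complex function $m(t)$, consider the equations
$$P_j'=\lambda P_{j-1}-(\lambda+m(t))P_j+m(t)P_{j+1},\qquad j\ge1,$$
with $P_0\equiv0$ and $P_j(0)=\mathbf 1_{\{j=1\}}$. Picard iteration gives $|P_j(t)|\le\sum_{k\ge j-1}(Ct)^k/k!$. Hence $F(t,z)=\sum_{j\ge1}P_j(t)z^j$ is entire in $z$, and in any parameters on which $m$ depends affinely. It satisfies
$$\partial_tF=h_{m(t)}(z)F-m(t)P_1(t),\qquad h_m(z)=\lambda z+m/z-\lambda-m.\tag{2}$$
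For $m(t)=\mu+\zeta p(X(t))$ and real $\zeta\in\mathcal D$, these are the forward equations of the queue killed at $0$. Thus
$$B(\zeta)=\mathbb E\int_0^\infty F(t,1)\,dt,\qquad A(\zeta)=\mathbb E\int_0^\infty\partial_zF(t,1)\,dt.\tag{3}$$

**Lemma 5.** *Let $\Sigma\subset\Omega$ be a closed segment, possibly a point. There are a neighbourhood of $\Sigma$ and constants $C,c>0$ such that*
$$|F(t,1)|+|\partial_zF(t,1)|\le Ce^{-ct}$$
*for every function $m$ with values in this neighbourhood.*

*Proof.* For $m\in\Omega$, a direct computation gives
$$\max_{\lambda|z|^2=|m|}\operatorname{Re}h_m(z)=-\operatorname{Re}\big[(\sqrt m-\sqrt\lambda)^2\big]<0.\tag{4}$$
Let $K$ consist of $0$ and of the points $z\ne0$ such that, for some $m\in\Sigma$, both $\operatorname{Re}h_m(z)\ge0$ and $\lambda|z|^2\le|m|$. Let $K'$ consist of the points such that, for some $m\in\Sigma$, both $\operatorname{Re}h_m(z)\ge0$ and $\lambda|z|^2\ge|m|$. Then $K$ is compact and contains $1$, and $K'$ is closed.

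These sets are disjoint. Indeed, suppose that $z$ lies in both, with corresponding values $m_0$ and $m_1$. Since $h_m$ is affine in $m$, we have $\operatorname{Re}h_m(z)\ge0$ on the segment $[m_0,m_1]$. Some point of this segment satisfies $|m|=\lambda|z|^2$, which contradicts (4).

Choose a bounded open neighbourhood of $K$ whose closure misses $K'$, and let $G$ be its component containing $1$. The boundary $\partial G$ misses $K\cup K'$. By compactness, $\operatorname{Re}h_m\le-c<0$ on $\partial G$ for all $m$ near $\Sigma$. Since $h_m(1)=0$, the maximum principle forces $G$ to contain the pole $0$.

Let $\varpi$ be the harmonic measure of $G$ at $0$. Then $\int F(t,z)\,\varpi(dz)=F(t,0)=0$, so the last term of (2) is orthogonal to $F$. For almost every $t$, therefore,
$$\frac d{dt}\int|F|^2d\varpi=2\int\operatorname{Re}h_{m(t)}\,|F|^2d\varpi\le-2c\int|F|^2d\varpi.$$
By Harnack's inequality, the harmonic measures at points of a small disc about $1$ are bounded by $C\varpi$. Hence $|F(t,z)|\le Ce^{-ct}$ on this disc, and Cauchy's estimate bounds the derivative. ∎

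*Proof of Theorem 1(a).* Apply the lemma to $\Sigma=\mu+\zeta J$. Formulas (3) then define holomorphic functions on $\mathcal D$, bounded on compact sets uniformly over environments. If $\psi(\varepsilon)<r<1$ and $f$ is holomorphic on $\mathcal D$, Cauchy's estimates for $f\circ\psi^{-1}$ give
$$|f(\varepsilon)-S_nf|\le C_r\,(\psi(\varepsilon)/r)^n\max_{|\psi|\le r}|f|.\tag{5}$$
Take $r$ arbitrarily close to $1$ and use $A(\varepsilon)\ge B(\varepsilon)\ge1/(\mu+\varepsilon\max J)$. ∎

### A.2 Second order term

Let $\operatorname{Re}s>0$ and let $N\ge3$ be large. Consider the chain on $\mathbb Z/N\mathbb Z$ which moves by $+1$ at rate $|\operatorname{Im}s|/\sin(2\pi/N)$ and is resampled uniformly at rate $\operatorname{Re}s-|\operatorname{Im}s|\tan(\pi/N)>0$. The characters $e^{\pm2\pi ix/N}$ are eigenfunctions of its generator, with eigenvalues $-s$ and $-\bar s$ in some order. For $q(x)=\cos(2\pi x/N)$, it follows that
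$$\mathbb E[q(X(0))q(X(t))]=\tfrac12\operatorname{Re}e^{-st}.$$

For $m>\lambda$, let $\phi$ be the Laplace transform at $s$ of the busy period at constant service rate $m$. Put $\beta=m-\lambda$ and $y=(1-\phi)/s$. The classical equation $s\phi=(1-\phi)(m-\lambda\phi)$ becomes $\lambda sy^2+(\beta+s)y=1$, so that
$$y=\frac{W-\beta-s}{2\lambda s},\qquad W^2=(\beta+s)^2+4\lambda s.\tag{6}$$

**Lemma 6.** *For the service rate $m+\eta q(X(t))$, the coefficients of $\eta^2$ in the mean busy period and in the mean area are $\frac12\operatorname{Re}b$ and $\frac12\operatorname{Re}a$, where*
$$b=\frac{1-\beta y}{m\beta s},\qquad a=\frac1{\beta^2s}+\Big(\frac\lambda\beta-\frac\beta s\Big)b.\tag{7}$$

*Proof.* Extend functions on $\{1,2,\dots\}$ by $0$ at $0$, and put $\nabla f(j)=f(j)-f(j-1)$. Let $T$ be the generator at rate $m$, killed at $0$. The perturbed generator is $T-\eta q(X(t))\nabla$. Without perturbation, the mean time spent at level $j$ is $g_j=(\lambda/m)^{j-1}/m$.

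Applying Duhamel's formula twice shows that the coefficient of $\eta^2$ in the mean integral of $f(L(t))$ is
$$\tfrac12\operatorname{Re}\sum_jg_j\,\big(\nabla(s-T)^{-1}\nabla V\big)(j),\qquad V=(-T)^{-1}f.$$
The time integrals converge because $e^{tT}$ decays exponentially in the norm $\sup_j(\lambda/m)^{j/2}|f(j)|$.

The function $u=(s-T)^{-1}1$ equals $(1-\phi^j)/s$. Hence
$$\sum_jg_j\nabla u(j)=\frac y{m-\lambda\phi}=\frac{y+\lambda y^2}m=\frac{1-\beta y}{ms}.$$
For $f=1$ we have $\nabla V=1/\beta$, which gives $b$. For $f(j)=j$ we have $\nabla V(j)=j/\beta+\lambda/\beta^2$ and $(s-T)^{-1}f=(f-\beta u)/s$. Since $\sum_jg_j=1/\beta$, this gives $a$. ∎

Let $a_k(s)$ and $b_k(s)$ be the Taylor coefficients in $\zeta$ of (7) at $m=\mu+\zeta$. They are holomorphic for $\operatorname{Re}s>0$ and real for $s>0$. If $s=-\sigma^2$, then
$$W^2=(\zeta-\zeta_+)(\zeta-\zeta_-),\qquad\zeta_\pm(\sigma)=(\sqrt\lambda\pm\sigma)^2-\mu.$$
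As $s$ approaches the imaginary axis, the branch point $\mu+\zeta_+$ can approach any point of $\partial\Omega$.

### A.3 Lower bound

We first show that if environments agreeing to order $n$ always had very close values at $\varepsilon$, a certain linear form would be small on all environments. Lemma 6 then implies that it is small on bounded holomorphic functions on $\mathcal D$ vanishing to high order at $0$. Testing it on $\psi^{n+1}$ gives the bound.

**Reduction to a linear form.** Associate with an environment the vectors
$$v=(A_k,B_k)_{1\le k\le n},\qquad w=(A(\varepsilon),B(\varepsilon)).$$
A *mixture* of environments is obtained by choosing one of them at random, once and for all. The pair $(v,w)$ is affine under mixtures. The set $\mathcal K_n$ of pairs given by finite Markov environments is therefore convex, and it is bounded by Section A.1. Put
$$Z_n=\{w:(0,w)\in\mathcal K_n-\mathcal K_n\},\qquad R_n=\min_{|c|=1}\ \sup_{w\in Z_n}c\cdot w,$$
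and let $c_n$ attain the minimum. The convex set $Z_n$ contains the open disc of radius $R_n$ about $0$.

**Lemma 7.** *Every $w$ with $|w|<R_n/2$ is the difference of the vectors $(A(\varepsilon),B(\varepsilon))$ of two irreducible finite Markov environments which agree to order $n$.*

*Proof.* Take two points of $\mathcal K_n$ with difference $(0,2w)$, and average each with the same point of the relative interior. This gives two relative interior points with difference $(0,w)$. It suffices to realize any relative interior point $x$ by an irreducible chain.

The point $x$ is interior to a simplex contained in $\mathcal K_n$ and of the same dimension. Each point $x'$ of the simplex is realized by a mixture of the vertex environments. Modify this mixture by resampling its state from its stationary law at rate $\gamma>0$. The new chain is stationary, and irreducible on the support of that law. Let $\Phi_\gamma(x')\in\mathcal K_n$ be its pair.

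On a bounded time interval, the law of the new chain is continuous in $x'$ for the total variation distance. As $\gamma\to0$, it tends to the law of the mixture, uniformly in $x'$. By Lemma 5, (3) and Cauchy's estimates, $\Phi_\gamma$ is continuous and tends uniformly to the identity. For small $\gamma$, the map $x'\mapsto x+x'-\Phi_\gamma(x')$ thus sends the simplex into itself. By Brouwer's theorem it has a fixed point, at which $\Phi_\gamma(x')=x$. ∎

Fix an integer $\ell\ge3$ and put $e_n=R_n+\psi(\varepsilon)^{(\ell-1)n}$.

**Lemma 8.** *There is a linear form $\Lambda_n(f,g)$, with real coefficients, in the Taylor coefficients of $f$ and $g$ of order at most $\ell n$, such that:*

*(i) $|\Lambda_n(A,B)|\le Ce_n$ uniformly over finite Markov environments;*

*(ii) $|\Lambda_n(f,g)-c_n\cdot(f(\varepsilon),g(\varepsilon))|\le Ce_n$ whenever $f$ and $g$ are holomorphic and bounded by $1$ on $\mathcal D$, and are $O(\zeta^{n+1})$ at $0$.*

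*Proof.* The function $v\mapsto\sup\{c_n\cdot w:(v,w)\in\mathcal K_n-\mathcal K_n\}$ is finite and concave on a symmetric convex set, and equals $R_n$ at $0$. It therefore has a supergradient $\varphi_n$ at $0$. By symmetry, $|c_n\cdot w-\varphi_n(v)|\le R_n$ on $\mathcal K_n-\mathcal K_n$. Define
$$\Lambda_n(f,g)=c_n\cdot(S_{\ell n}f-f_0,\ S_{\ell n}g-g_0)-\varphi_n\big((f_k,g_k)_{1\le k\le n}\big).$$
For (i), compare the given environment with the environment $p=0$, and use (5) with $r=\psi(\varepsilon)^{1/\ell}$. The same estimate gives (ii). ∎

For $k\ge0$, let $x_{n,k}$ and $x'_{n,k}$ be the coefficients of $f_{k+2}$ and $g_{k+2}$ in $\Lambda_n$.

**Small arrays.** Consider arrays $(z_{n,k})$ vanishing for $k>\ell n$. Call such an array *small* if, for some $k_0$ and $C$,
$$\max_{\tau\in J}\Big|\sum_{k\ge k_0}z_{n,k}\tau^k\Big|\le Cn^Ce_n\qquad\text{for all }n\ge1.$$
An array depending holomorphically on $\sigma$ is *small on a disc* if $k_0$ and $C$ can be chosen uniformly there. Smallness has the following three properties.

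(S1) By Markov's inequality, $(kz_{n,k})$ is small, and $|z_{n,k}|\le C_kn^{C_k}e_n$ for each fixed $k\ge k_0$. In particular, $k_0$ may be increased, and sums of small arrays are small.

(S2) By Cauchy's estimate, $(\partial_\sigma z_{n,k})$ is small on any smaller concentric disc.

(S3) If $\alpha(k)$ is holomorphic and of polynomial growth on a right half-plane, then $(\alpha(k)z_{n,k})$ is small. The function $\alpha$ may depend holomorphically on $\sigma$, provided that the half-plane and the bound are uniform.

To prove (S3), suppose that $|\alpha(k)|\le C|k|^{M-2}$ for $\operatorname{Re}k\ge c>0$, with $M$ a positive integer. Laplace inversion gives
$$\alpha(k)=k^M\int_0^\infty e^{-kt}h(t)\,dt,\qquad|h(t)|\le Ce^{ct}.$$
Take $k_0>c$ and let $\Pi(\tau)=\sum_{k\ge k_0}k^Mz_{n,k}\tau^k$. By (S1), Markov's inequality and Taylor's formula, $|\Pi(\tau)|\le Cn^Ce_n|\tau|^{k_0}$ on $J$. Since $0\in J$, we have $\tau e^{-t}\in J$, and (S3) follows from
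$$\sum_{k\ge k_0}\alpha(k)z_{n,k}\tau^k=\int_0^\infty h(t)\,\Pi(\tau e^{-t})\,dt.$$

A *symbol* is a function $u(k,\sigma)$, holomorphic on the product of a right half-plane and a disc, which tends to a limit $u^\infty(\sigma)\not\equiv0$ as $\operatorname{Re}k\to\infty$, uniformly in $\operatorname{Im}k$ and $\sigma$. The next lemma will separate the two branch points, and also the contributions of $A$ and $B$.

**Lemma 9.** *Suppose that the array*
$$\sum_{i=1}^Iz^{(i)}_{n,k}\,\xi_i(\sigma)^k\,u_i(k,\sigma)$$
*is small on a disc, where the arrays $z^{(i)}$ do not depend on $\sigma$, the $u_i$ are symbols and the $\xi_i$ are holomorphic without zeros. Assume that any two $\xi_i$ are either identical or have a non-constant ratio, and that the limits $u_i^\infty$ attached to the same function $\xi$ are linearly independent. Then all the arrays $(z^{(i)}_{n,k}\xi_i(\sigma)^k)$ are small on some subdisc.*

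*Proof.* The hypotheses persist on subdiscs, so it suffices to treat $i=1$. Shrink the disc and the half-plane so that $u_I$, $1/u_I$, $\partial_\sigma u_I$ and $\xi_I'/\xi_I$ are bounded. If $I=1$, apply (S3) to $1/u_1$.

If $I>1$, apply the operator
$$\partial_\sigma-k\,\xi_I'/\xi_I-(\partial_\sigma u_I)/u_I.$$
By (S1)–(S3), the result is small on a smaller disc. The term $i=I$ disappears, and the other terms keep their form:

- If $\xi_i\not\equiv\xi_I$, then $z^{(i)}_{n,k}$ is replaced by $kz^{(i)}_{n,k}$, and the new symbol has limit $(\xi_i'/\xi_i-\xi_I'/\xi_I)\,u_i^\infty$.
- If $\xi_i\equiv\xi_I$, the new symbol has limit $u_I^\infty\,(u_i^\infty/u_I^\infty)'$.

In both cases the new limits are linearly independent within each group. We conclude by induction on $I$, removing any factor $k$ with (S3). ∎

**Proposition 10.** *For all $\sigma$ in a dense subset of $\{\operatorname{Re}(\sigma^2)<0\}$, the arrays $(x_{n,k}\zeta_+(\sigma)^{-k})$ and $(x'_{n,k}\zeta_+(\sigma)^{-k})$ are small.*

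*Proof.* Take the chain of Section A.2 with $p=\tau+\eta q$, where $\tau\pm\eta\in J$. The service rate is $(\mu+\zeta\tau)+\zeta\eta q$. By Lemma 5, $A$ and $B$ are jointly holomorphic in $(\zeta\tau,\zeta\eta)$ near $0$. Hence $\Lambda_n(A,B)$ is a polynomial of degree at most $\ell n$ in $(\tau,\eta)$. By Lemma 6, its coefficient of $\eta^2$ is $\frac12\operatorname{Re}G_n(\tau,s)$, where
$$G_n(\tau,s)=\sum_{k\ge0}\big(x_{n,k}a_k(s)+x'_{n,k}b_k(s)\big)\tau^k.$$
Lemma 8(i) and Markov's inequality in the variables $\tau+\eta$ and $\tau-\eta$ give
$$|\operatorname{Re}G_n(\tau,s)|\le Cn^4e_n,\qquad\tau\in J,\quad\operatorname{Re}s>0,\tag{8}$$
with $C$ independent of $s$. The function $G_n$ is holomorphic in $s$ and real at $s=1$. The Borel–Carathéodory inequality therefore gives a bound of the same form for $|G_n|$ on compact subsets of the half-plane. Consequently the array
$$x_{n,k}\,a_k(-\sigma^2)+x'_{n,k}\,b_k(-\sigma^2)\tag{9}$$
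is small on every disc whose closure lies in $\{\operatorname{Re}(\sigma^2)<0\}$.

The functions $\zeta_+$, $\zeta_-$ and $\zeta_+/\zeta_-$ are non-constant. Any such disc thus contains a closed subdisc on which none of them takes a real value, and we work on this subdisc. Write
$$W=W_0\sqrt{1-\zeta/\zeta_+}\,\sqrt{1-\zeta/\zeta_-},$$
where $W_0$ is holomorphic in $\sigma$ and has no zero. By (6) and (7), $a$ and $b$ are meromorphic in the $\zeta$-plane cut along the two disjoint rays $\zeta_\pm[1,\infty)$. Their only possible poles are $-\mu$ and $-\delta$, and they are $O(|\zeta|)$ at infinity. The non-rational part of $b$ is $-W/(2\lambda ms^2)$.

Deforming Cauchy's contour onto the cuts gives, for $k\ge2$,
$$b_k=\text{(residues)}+\sum_\pm\zeta_\pm^{-k}\int_0^\infty e^{-kt}\sqrt{e^t-1}\,H_\pm(t)\,dt,\qquad H_\pm(t)=\frac{W_0\sqrt{1-e^t\zeta_\pm/\zeta_\mp}}{2\pi\lambda s^2\,(\mu+e^t\zeta_\pm)}.$$
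The same formula holds for $a_k$, with $H_\pm(t)$ multiplied by $\lambda/\beta-\beta/s$ evaluated at $\beta=\delta+e^t\zeta_\pm$.

Let $H$ be any of these four functions. The difference $\sqrt{e^t-1}\,H(t)-\sqrt t\,H(0)$ vanishes at $0$ together with its first derivative. Its second derivative is $O(t^{-1/2}e^{2t})$, uniformly in $\sigma$. Two integrations by parts give, uniformly for $\operatorname{Re}k\ge3$,
$$k^{3/2}\int_0^\infty e^{-kt}\sqrt{e^t-1}\,H(t)\,dt=\frac{\sqrt\pi}2H(0)+O(|k|^{-1/2}).$$
The left-hand sides are therefore symbols. For each sign, the ratio of the limits coming from $a$ and from $b$ is
$$\frac\lambda{\sigma(\sigma\pm2\sqrt\lambda)}+\frac{\sigma\pm2\sqrt\lambda}\sigma.$$
This ratio is not constant, so the two limits are linearly independent.

The residues are combinations of $(-\mu)^{-k}$, $(-\delta)^{-k}$ and $k(-\delta)^{-k}$, whose coefficients are holomorphic functions of $\sigma$ alone. If $(u_j)$ is a basis of the span of these coefficients, the residues contribute a finite sum $\sum_jz^{(j)}_{n,k}u_j(\sigma)$ to (9).

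Thus Lemma 9 applies to (9), with the three functions $\xi=1/\zeta_+$, $1/\zeta_-$ and $1$. On a subdisc, the arrays $(k^{-3/2}x_{n,k}\zeta_+^{-k})$ and $(k^{-3/2}x'_{n,k}\zeta_+^{-k})$ are small. Property (S3) removes the factor $k^{-3/2}$. ∎

*Proof of Theorem 1(b).* Call $\sigma$ *good* if the conclusion of Proposition 10 holds for it. Applying (S1) at one good point gives an index $k_1$ such that $|x_{n,k}|+|x'_{n,k}|\le C_kn^{C_k}e_n$ for each fixed $k\ge k_1$. Put
$$Q_n(\xi)=\sum_{k\ge k_1}x_{n,k}\xi^k.$$
For every good $\sigma$, adding or removing finitely many terms then gives
$$\max_{\tau\in J}|Q_n(\tau/\zeta_+(\sigma))|\le Cn^Ce_n,\tag{10}$$
where $C$ depends on $\sigma$.

Consider the compact set $E=\{0\}\cup\{1/\zeta:\zeta\notin\mathcal D\}$. If $\zeta\notin\mathcal D$, the segment $\mu+\zeta J$ meets $\partial\Omega$. Hence each $\xi\in E$ equals $\tau/(m-\mu)$ for some $\tau\in J$ and $m\in\partial\Omega$. There are good points $\sigma$ with $\zeta_+(\sigma)$ arbitrarily close to $m-\mu$, that is, with $\xi\zeta_+(\sigma)$ arbitrarily close to $\tau$.

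Fix $\theta>1$. By (10) and Bernstein's inequality,
$$|Q_n|\le Cn^C\theta^{\ell n}e_n$$
on a neighbourhood of $\xi$ which does not depend on $n$. By compactness, such a bound holds on an open set $O\supset E$.

Let $\chi$ be holomorphic and bounded by $1$ on $\mathcal D$, with $\chi(0)=0$, and take $f=\chi^{n+1}$. Choose a fixed cycle in $O\setminus E$ winding once around each point of $E$. For $n>k_1$, integration along this cycle gives
$$\Lambda_n(f,0)=\sum_{k\ge k_1}x_{n,k}f_{k+2}=\frac1{2\pi i}\oint Q_n(\xi)f(1/\xi)\,\xi\,d\xi.$$
It follows that $|\Lambda_n(f,0)|\le Cn^C\theta^{\ell n}e_n$, and the same argument bounds $\Lambda_n(0,f)$. One coordinate of $c_n$ has modulus at least $1/2$, so Lemma 8(ii) yields
$$|\chi(\varepsilon)|^{n+1}\le Cn^C\theta^{\ell n}\big(R_n+\psi(\varepsilon)^{(\ell-1)n}\big).\tag{11}$$

Take $\chi=\psi$. Since $\theta>1$ is arbitrary and $\ell\ge3$, we obtain $\liminf R_n^{1/n}\ge\psi(\varepsilon)$. By (5), $\limsup R_n^{1/n}\le\psi(\varepsilon)$. Lemma 7 now gives (b) with $r_n=R_n/2$.

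Finally, choose $w=(0,r_n/2)$. The two environments have the same $A(\varepsilon)$, which is uniformly bounded, so their mean bit rates differ by at least $r_n/C$. Together with (a), this proves the last assertion of the theorem. ∎

### A.4 Reversible environments

We prove Proposition 4, so $J=[-1,0]$.

*Lower bound.* Repeat Section A.3 with reversible chains only. Mixing and resampling preserve reversibility, so Lemmas 7 and 8 still hold. The chain of Section A.2 is reversible for real $s>0$, so (8) holds for these $s$, at which $G_n$ is real.

We extend this bound slightly off the real axis. Let $y_0$ be the value of $y$ at $m=\mu$. It is real and has a non-zero derivative for $s>0$, and
$$s=\frac{1-\delta y_0}{y_0+\lambda y_0^2},\qquad W_0=2\lambda sy_0+\delta+s.$$
Since $W=W_0\big(1+(2(\delta+s)\zeta+\zeta^2)/W_0^2\big)^{1/2}$, the coefficients $a_k$ and $b_k$ are polynomials of degree $O(k+1)$ in $s^{\pm1}$ and $W_0^{\pm1}$. Hence $D(y_0)^nG_n$ is a polynomial of degree $O(n)$ in $y_0$, for a fixed polynomial $D$ which does not vanish at the points corresponding to $s>0$.

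Fix $\theta>1$ and one such point. Take a disc about it on which $|D|$ varies by a factor at most $\sqrt\theta$, and apply Bernstein's inequality on its real diameter. On a smaller concentric disc, this gives $|G_n|\le Cn^4\theta^ne_n$.

Now replace $e_n$ by $\theta^ne_n$ in the definition of smallness. The proof of Proposition 10, from (9) onwards, produces good points accumulating at every point of the imaginary $\sigma$-axis. This axis parametrizes the boundary of
$$\Omega'=\{(\sqrt\lambda+\sigma)^2:\operatorname{Re}\sigma>0\}\supset\Omega.$$
The proof of (11) therefore applies with $\Omega'$ in place of $\Omega$ in the definitions of $E$ and of the domain of $\chi$, and with one more factor $\theta^n$. Take for $\chi$ the map (1) with $\omega(m)=\sqrt m-\sqrt\lambda$, so that $\chi(\varepsilon)=\vartheta(\kappa_0)$. Choose $\ell$ with $\psi(\varepsilon)^{\ell-1}<\chi(\varepsilon)$, and let $\theta\downarrow1$.

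*Upper bound.* It suffices to extend $A$ and $B$ to the half-plane $\operatorname{Re}\zeta<\delta$, with local bounds independent of the environment. Estimate (5) then applies to the variable (1) with $\omega(m)=m-\lambda$, whose value at $\varepsilon$ is $\vartheta(\kappa)$.

Every compact subset of this half-plane lies in a disc $|\mu-\zeta-c|\le r(c-\lambda)$ containing $0$, with $c>\mu$ and $r<1$. On this disc, the rates $m(x)=\mu+\zeta p(x)$ satisfy $|m(x)-c|\le r(c-\lambda)$. We expand about the constant rate $c$.

Let $\nu$ be the stationary law of the environment and $-\Gamma$ its generator, so that $\Gamma$ is self-adjoint and non-negative on $L^2(\nu)$. On sequences $(g_j)_{j\ge1}$ in $L^2(\nu)$, let $(Ug)_j=g_{j-1}$, with $g_0=0$, and $(U^*g)_j=g_{j+1}$. For the weighted norm $\big(\sum_j(c/\lambda)^j\|g_j\|^2\big)^{1/2}$, the operator $(I-U^*)(c-\lambda U)$ is self-adjoint and at least $(\sqrt c-\sqrt\lambda)^2$. Hence
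$$\mathcal R=\big(\Gamma+(I-U^*)(c-\lambda U)\big)^{-1}(I-U^*)$$
is bounded in this norm, uniformly in $\Gamma$.

Consider the service rate $c+t(m-c)$ with $t$ small. Integrating the forward equations shows that the mean occupation times have density $\sum_kt^kg^{(k)}$ with respect to $\nu$, where
$$g^{(0)}_j=(\lambda/c)^{j-1}/c,\qquad g^{(k+1)}=-\mathcal R\,(m-c)\,g^{(k)}.$$

If $g=\mathcal Rf$, summing the equations from $j$ to infinity gives
$$cg_j-\lambda g_{j-1}+\Gamma\sum_{i\ge j}g_i=f_j.$$
Take the scalar product with $g_j$ and sum over $j$. By self-adjointness, the terms containing $\Gamma$ have real part
$$\tfrac12\sum_j\langle\Gamma g_j,g_j\rangle+\tfrac12\Big\langle\Gamma\sum_jg_j,\sum_jg_j\Big\rangle\ge0.$$
Thus $\|g\|\le\|f\|/(c-\lambda)$ in the unweighted norm. Combining the two norms, we get
$$\|g^{(k)}_j\|\le C\min\big(r^k,\ C^k(\lambda/c)^{j/2}\big),\qquad\text{hence}\qquad\sum_jj\,\|g_j^{(k)}\|\le C(k+1)^2r^k.$$

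The series $\sum_{j,k}\nu(g_j^{(k)})$ and $\sum_{j,k}j\,\nu(g_j^{(k)})$ are therefore holomorphic in $\zeta$ and uniformly bounded on the disc. For real $\zeta$ they equal $B(\zeta)$ and $A(\zeta)$, because Lemma 5 shows that the mean busy period and the mean area are analytic in $t$ along $[0,1]$. ∎

## References

[1] E. Altman, K. E. Avrachenkov, R. Núñez-Queija, Perturbation analysis for denumerable Markov chains with application to queueing models, *Adv. Appl. Probab.* 36 (2004).

[2] N. Antunes, C. Fricker, F. Guillemin, Ph. Robert, Integration of streaming services and TCP data transmission in the Internet, arXiv:cs/0601016.

[3] N. Antunes, C. Fricker, F. Guillemin, Ph. Robert, Perturbation analysis of a variable M/M/1 queue: a probabilistic approach, arXiv:cs/0601015.

[4] J. P. C. Blanc, On a numerical method for calculating state probabilities for queueing systems with more than one waiting line, *J. Comput. Appl. Math.* 20 (1987).

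[5] S. Ciulli, J. Fischer, A convergent set of integral equations for singlet proton-proton scattering, *Nuclear Physics* 24 (1961).

[6] O. Costin, G. V. Dunne, Uniformization and constructive analytic continuation of Taylor series, arXiv:2009.01962.

[7] F. Delcoigne, A. Proutière, G. Régnié, Modeling integration of streaming and data traffic, *Performance Evaluation* 55 (2004), 185–209.

[8] R. A. DeVore, G. G. Lorentz, *Constructive Approximation*, Springer, 1993.

[9] C. Fricker, F. Guillemin, Ph. Robert, Perturbation analysis of an M/M/1 queue in a diffusion random environment, arXiv:0812.2543.

[10] C. A. Micchelli, T. J. Rivlin, A survey of optimal recovery, in *Optimal Estimation in Approximation Theory*, Plenum, 1977.
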